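# Annealed NYTRO: When Preconditioning Meets Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

NYTRO runs gradient descent on a Nyström space, and its iterates reproduce the risk of the Tikhonov path down to level $\lambda$ in $1/\lambda$ passes over the data. To do so it factors the Gram matrix of its $m$ centres, and the same factorization provides a preconditioner for free. We ask whether this preconditioner can shorten the path without spoiling it.

If the preconditioner is held fixed, it essentially cannot. For problems of dimension $d$, we show that the optimal number of passes, over all preconditioners computed from the centres, is $\lambda^{-1}\sqrt{d/m}+\sqrt d$ up to logarithmic factors. At the usual subsampling level $m\approx d$, NYTRO is therefore already optimal.

If the preconditioner may change, the answer is reversed. We show that halving its ridge at every step reproduces the risk of the whole path, within a universal constant, in $\log_2(1/\lambda)$ passes and with no penalty term.

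## 1 Introduction

The cost of a large scale kernel method is mostly determined by two numbers: how many columns of the kernel matrix it uses, and how many times it passes over them. Since the right amount of regularization is not known in advance, both should be counted for a whole regularization path.

NYTRO (Angles et al., 2015) controls the first number by subsampling and the second by early stopping. For every target and noise level, its $t$-th iterate has, up to a constant, at most the risk of Tikhonov regularization with parameter $1/t$. One run thus gives all the models among which to select. The run can be long, however, since level $\lambda$ is reached only after $1/\lambda$ passes.

The usual remedy for slow iterations is preconditioning, and a small subsample is known to give an excellent preconditioner for *optimization* (Rudi et al., 2017; Ma and Belkin, 2017; Abedsoltan et al., 2024). Early stopping asks for more than optimization does. It relies on the order in which directions are fitted, and a preconditioner changes that order.

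In this paper we ask how many passes can be saved by preconditioning NYTRO from its own centres, while the stopping time remains the regularization parameter. Section 2 describes the setting and earlier work. Section 3 gives two answers. For fixed preconditioners we prove a lower bound, valid for every rule that sees only the centres, and a matching upper bound. For changing preconditioners we propose an annealed iteration that needs exponentially fewer passes. The study is theoretical, and the proofs are in the appendix.

## 2 Learning, Regularization and Preconditioning

This section fixes notation and recalls the results against which ours should be compared.

### 2.1 The Learning Problem

We work in the fixed design setting. The inputs $x_1,\dots,x_n$ are given and $y_i=f_*(x_i)+\epsilon_i$, where the $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\ge0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ with $k(x_i,x_i)\le1$, and let $K$ be the kernel matrix. Set
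$$Sf=n^{-1/2}(f(x_i))_{i\le n},\qquad C=S^*S,\qquad L=SS^*=K/n,\qquad \bar y=n^{-1/2}y .$$
The excess risk of $f\in\mathcal H$ is $R(f)=\|Sf-\mu\|^2$, where $\mu$ is the projection of $\mathbb E\bar y$ onto the range of $K$. The symbol $\mathbb E$ denotes expectation over the noise, and $\lesssim$ hides numerical constants only.

Following Bach (2013), we measure dimension by
$$\tilde d(\lambda)=n\max_i\big(L(L+\lambda)^{-1}\big)_{ii},\qquad\text{so that}\qquad \operatorname{Tr}L(L+\lambda)^{-1}\le\tilde d(\lambda)\le 1/\lambda .$$
Throughout, $0<\lambda\le\Lambda\le1$ and $d\ge1$. A problem is *admissible* if $k(x_i,x_i)\le 1$ for all $i$ and $\tilde d(\lambda)\le d$.

### 2.2 From Tikhonov Regularization to NYTRO

The benchmark is Kernel Regularized Least Squares (KRLS), $\bar f_\lambda=(C+\lambda)^{-1}S^*\bar y$.

Draw $m\le n$ centres $\tilde x_1,\dots,\tilde x_m$ uniformly from the inputs, with or without replacement. Let $\mathcal H_m$ be the span of the $k(\tilde x_j,\cdot)$, let $P$ be the projection onto it, and let
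$$\hat C=\frac1m\sum_{j=1}^m k(\tilde x_j,\cdot)\otimes k(\tilde x_j,\cdot).$$
Write $K_{nm}=(k(x_i,\tilde x_j))$ and $K_{mm}=(k(\tilde x_i,\tilde x_j))$. For $f_s=\sum_j\alpha_{s,j}k(\tilde x_j,\cdot)$, consider
$$\alpha_s=\alpha_{s-1}-\frac{\gamma_s}{n}\,G\,K_{nm}^\top(K_{nm}\alpha_{s-1}-y),\qquad\alpha_0=0. \tag{1}$$
Each step is one pass and costs $O(nm)$. NYTRO is the case $G=K_{mm}^\dagger$ and $\gamma_s=1$.

**Theorem 1** (Angles et al., 2015, building on Bach, 2013). *Let $t\ge2$ and $m\ge c\,(1+\tilde d(1/t))\log(nt)$, for a numerical constant $c$. On average over the centres, the $t$-th NYTRO iterate satisfies $\mathbb ER(f_t)\le80\,\mathbb ER(\bar f_{1/t})$.*

NYTRO spends $O(m^3)$ operations on factoring $K_{mm}$. Any other spectral function $G$ of $K_{mm}$ has the same price.

### 2.3 Preconditioned Iterations

In operator form, (1) is an instance of
$$f_s=f_{s-1}-\gamma_sWS^*(Sf_{s-1}-\bar y),\qquad f_0=0, \tag{2}$$
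with $W$ positive semidefinite on $\mathcal H$. For NYTRO, $W=P$.

**Preconditioning from a Subsample.** FALKON (Rudi et al., 2017) uses
$$G_\rho=\big(K_{mm}^2/m+\rho K_{mm}\big)^\dagger,\qquad\text{that is,}\qquad W_\rho=(\hat C+\rho)^{-1}P. \tag{3}$$
With $\rho=\lambda$, it solves one *penalized* Nyström problem in $O(\log n)$ passes. Marteau-Ferey et al. (2019) combine such solves with a geometrically decreasing penalty. EigenPro (Ma and Belkin, 2017) flattens the top eigenvalues of $\hat C$, and Abedsoltan et al. (2024) show that a small subsample then accelerates convergence almost as much as the full data. These guarantees concern the approach to a minimizer.

**Preconditioning and Early Stopping.** Preconditioned iterative regularization is classical in inverse problems (Egger and Neubauer, 2005). In learning, Amari et al. (2021) obtain optimal rates, up to logarithms, after $O(\log n)$ unpenalized steps preconditioned with the population covariance. Iterated Tikhonov regularization with geometrically decreasing parameters was analyzed by Hanke and Groetsch (1998). Donatelli and Hanke (2013) use an approximate operator inside each of its steps and prove convergence under a deterministic closeness assumption. Our algorithm is a Nyström version of this last idea.

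To our knowledge, it was not known how the number of passes needed by early stopping depends on the size of the sample behind the preconditioner.

## 3 Proposed Algorithm and Main Results

We first describe and analyze the annealed iteration. We then determine what fixed preconditioners can achieve.

### 3.1 The Algorithm

*Annealed NYTRO* is iteration (1) with unit steps and with the preconditioner (3), whose ridge is halved each time:
$$\alpha_s=\alpha_{s-1}-\frac1n\big(K_{mm}^2/m+2^{-s}K_{mm}\big)^\dagger K_{nm}^\top(K_{nm}\alpha_{s-1}-y). \tag{4}$$
The gradient is that of the unpenalized empirical risk. Given the centres, the only parameter is the stopping time. One eigendecomposition of $K_{mm}$ serves all the steps, so $t$ steps take $O(nmt+m^3)$ time and $O(nm)$ memory, as for NYTRO.

### 3.2 Error Analysis

Our first result replaces $1/t$ by $2^{-t}$ in Theorem 1.

**Theorem 2** (Annealed NYTRO and KRLS). *Let the problem be admissible, let $\delta\in(0,1)$, and let $m\ge144\,d\log(2n/\delta)$. With probability at least $1-\delta$ over the centres, the iterates (4) satisfy*
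$$\mathbb ER(f_t)\le676\;\mathbb ER(\bar f_{2^{-t}})$$
*simultaneously for all $f_*$, all $\sigma$ and all $1\le t\le\log_2(1/\lambda)$.*

The constants are not optimized. The preconditioner has only constant relative accuracy, so its errors might be expected to accumulate along the path. The proof finds a change of variables in which they do not.

Next we turn to fixed preconditioners. A *rule* is any map, possibly randomized, from the centres to a positive semidefinite operator $W$ on $\mathcal H$. It may depend on the kernel and on $n,m,d,\lambda,\Lambda$, but it sees neither the other inputs nor the labels. The operator $W$ need not commute with $\hat C$ or have range in $\mathcal H_m$.

**Definition 1.** A rule *tracks KRLS on $[\lambda,\Lambda]$ with ratio $B\ge1$ in $T$ steps* if the following holds for every admissible problem and every $\lambda'\in[\lambda,\Lambda]$. With probability at least $0.9$ over the centres and the rule, there are $t\le T$ and step sizes $0\le\gamma_s\le1/\|SWS^*\|$ for which (2) satisfies $\mathbb ER(f_t)\le B\,\mathbb ER(\bar f_{\lambda'})$.

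The stopping time and the step sizes may thus be chosen by an oracle that knows all the inputs, $f_*$ and $\sigma$. The answer is governed by
$$T_*=\frac1\lambda\sqrt{\frac dm}+\min\Big\{\frac\Lambda\lambda,\sqrt d\Big\}.$$

**Theorem 3** (Lower bound for all fixed preconditioners). *There is a numerical constant $c_0$ with the following property. Assume*
$$2\le m\le n/2,\qquad c_0B^2\log m\le d\le\min\{m,1/\lambda\}, \tag{5}$$
*and $\Lambda\ge c_0B\lambda$. Any rule that tracks KRLS on $[\lambda,\Lambda]$ with ratio $B$ in $T$ steps has $T\gtrsim T_*/B^2$.*

For constant $B$, the bound applies even when early stopping only has to adapt over a window of constant width $\Lambda/\lambda$.

To attain it, let $\hat c_1\ge\hat c_2\ge\dots>0$ be the nonzero eigenvalues of $\hat C$, with orthonormal eigenvectors $\phi_j$. Put $\varepsilon=3\sqrt{d\log(20n)/m}$ and
$$W=\sum_jw_j\,\phi_j\otimes\phi_j,\qquad w_j=\frac12\min\Big\{\frac1\rho,\ \frac{j^{-a}}{\hat c_j+\lambda}\Big\}. \tag{6}$$
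Here $(a,\rho)=(0,\max\{\varepsilon,\Lambda\})$ if $\Lambda/\lambda\le\sqrt d$, and $(a,\rho)=(\tfrac12,\max\{\varepsilon,\lambda\})$ otherwise. This $W$ is computed from the eigendecomposition of $K_{mm}$. For $a=0$ it is essentially the EigenPro preconditioner restricted to $\mathcal H_m$.

**Theorem 4** (Matching upper bound). *Let $m\ge144\,d\log(20n)$ and $\ell=\log(20n/\lambda)$. The rule (6), with unit steps, tracks KRLS on $[\lambda,\Lambda]$ with ratio $B\lesssim\ell^3$ in $T\lesssim\ell^{3/2}T_*$ steps.*

For the preconditioner (3), the first term of the lower bound needs no window at all.

**Corollary 1.** *Assume (5) and $m\ge144\,d\log(20n)$, and fix any $\rho>0$. If $W_\rho$ tracks KRLS at the single value $\lambda$ with ratio $B$ in $T$ steps, then $T\gtrsim B^{-2}\lambda^{-1}\sqrt{d/m}$.*

By contrast, if $\hat C=C$, a single step with $\rho=\lambda$ returns $\bar f_\lambda$ exactly.

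### 3.3 Discussion

For the whole path, $\Lambda=1$, the results compare as follows.

| Method | Passes | Risk ratio to KRLS |
|---|---|---|
| NYTRO | $1/\lambda$ | constant |
| Best fixed preconditioner | $\lambda^{-1}\sqrt{d/m}+\sqrt d$, up to logarithms | polylogarithmic |
| Annealed NYTRO | $\log_2(1/\lambda)$ | constant |

With a fixed preconditioner, dividing the number of passes by a factor $q$ requires about $q^2d$ centres. The total work $nmT$ is at least of order $n\sqrt{md}/\lambda$, which increases with $m$. So for $m\ge d$, NYTRO has the best worst case running time among iterations (1), up to logarithms.

The mechanism can be described informally. While the leading component of the target is being fitted, the sampling error in the preconditioner leaks part of it into the other directions. A direction fitted at relative speed $\zeta$ receives an error of order $\zeta/\sqrt m$. The iteration removes this error only by fitting that direction, and then it fits the label noise too. Over $d$ directions the leak is $\zeta\sqrt{d/m}$, and it has to stay below the Tikhonov bias $\lambda$. Annealing speeds up a direction only after the larger components have been fitted, when little is left to leak.

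The obstruction occurs at ordinary noise levels, since the problem exhibiting the leak has $\sigma^2$ of order $n\lambda^2/d$. For example, let $\lambda=n^{-1/3}$, $d=n^{1/3}$ and $m\approx d\log n$, so that $\sigma$ is of order one. Every fixed preconditioner needs $n^{1/3}$ passes up to logarithms, while (4) needs $\frac13\log_2n$.

**Remark 1** (Scope). With an explicit penalty, a path can already be computed in polylogarithmically many passes, by running FALKON on a grid. What Theorem 2 adds is that one unpenalized pass per grid value suffices, for every target and noise level. Theorem 3 concerns gradient descent with stopping times and step sizes that do not depend on the noise. It does not cover momentum, conjugate gradients, or preconditioners that use the labels.

## A Proofs

Let $c_1\ge c_2\ge\dots$ be the eigenvalues of $L$, and let $\mathcal N(\lambda')=\sum_j\min\{1,c_j/\lambda'\}^2$. Both upper bounds are deterministic on the event
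$$-\varepsilon(\hat C+\lambda)\preceq C-\hat C\preceq\varepsilon(\hat C+\lambda),\qquad\varepsilon\le\tfrac14, \tag{7}$$
whose probability is given by Proposition 2.

On $\mathcal H_m$, write $C_m=PCP$ and $A=\hat C+\lambda$. Since $\hat C$ vanishes on $\mathcal H_m^\perp$, (7) implies
$$C_m\preceq\tfrac54A,\qquad\|L-SPS^*\|=\|(I-P)C(I-P)\|\le\lambda/4. \tag{8}$$

### Proof of Theorem 2

Let $\rho_s=2^{-s}$ and $A_s=\hat C+\rho_s$ on $\mathcal H_m$. For $s\le t$ we have $A_s\succeq A$. The iterates are $f_s=F_sS^*\bar y$, where
$$F_s=(I-A_s^{-1}C_m)F_{s-1}+A_s^{-1}P,\qquad F_0=0.$$
With $Q=SF_tS^*$ and $Z_s=SA_s^{-1}PS^*$, we have $I-Q=(I-Z_t)\cdots(I-Z_1)$. By (8), $0\preceq Z_s\preceq\frac54I$. Hence $\|I-Q\|\le1$.

**Change of Variables.** Fix a unit vector $g\in\mathbb R^n$. Put $e_0=PS^*g$ and $e_s=(I-A_s^{-1}C_m)e_{s-1}$, so that $(I-Q)SPS^*g=Se_t$. Define
$$u_s=\rho_s^{-1}A_se_s,\qquad N=2C_m-\hat C+\lambda=A+2(C_m-\hat C).$$
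By (7), $\frac12A\preceq N\preceq\frac32A$. Since $\rho_{s-1}=2\rho_s$,
$$u_s=\rho_{s-1}^{-1}(2\hat C+\rho_{s-1}-2C_m)e_{s-1}=(I-NA_{s-1}^{-1})u_{s-1}+\lambda A_{s-1}^{-1}u_{s-1}.$$
The operator $N$ does not depend on $s$, so one norm can be used for all the steps.

**Bound of the Bias.** The symmetric operator $I-N^{1/2}A_{s-1}^{-1}N^{1/2}$ has spectrum in $[-\frac12,1]$. Since $A$ commutes with $A_{s-1}$,
$$\|N^{-1/2}A_{s-1}^{-1}N^{1/2}\|\le\|N^{-1/2}A^{1/2}\|\,\|A_{s-1}^{-1}\|\,\|A^{-1/2}N^{1/2}\|\le\sqrt3/\rho_{s-1}.$$
Therefore $\|N^{-1/2}u_s\|\le(1+\sqrt3\lambda/\rho_{s-1})\|N^{-1/2}u_{s-1}\|$. As $\sum_{s\le t}\lambda/\rho_{s-1}\le2^t\lambda\le1$,
$$\|N^{-1/2}u_t\|\le e^{\sqrt3}\|N^{-1/2}u_0\|.$$
Using $\|\hat C\|\le1$ and (8), the two ends satisfy
$$\|N^{-1/2}u_0\|\le\sqrt2\,\|(\hat C+1)A^{-1/2}PS^*g\|\le2\sqrt2\sqrt{5/4},$$
$$\|Se_t\|\le\sqrt{5/4}\,\rho_t\|AA_t^{-1}A^{-1/2}u_t\|\le\sqrt{5/4}\sqrt{3/2}\,\rho_t\|N^{-1/2}u_t\|.$$
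Together these give $\|Se_t\|\le24.5\rho_t$. By (8), $\|(I-Q)L\|\le25\rho_t$.

**Bound of the Variance.** We have $\|I-A_s^{-1/2}C_mA_s^{-1/2}\|\le1$ and $A_s\preceq A_{s-1}$. Hence
$$\|A_s^{1/2}F_s\|\le\|A_{s-1}^{1/2}F_{s-1}\|+\rho_s^{-1/2}.$$
Summing the geometric series gives $\|F_t\|\le(2+\sqrt2)/\rho_t$.

Let $\Pi$ project onto the eigenvectors of $L$ with $c_j<\rho_t$, and let $r$ be the rank of $I-\Pi$. Since $\|Q\|\le2$, Hölder's inequality for Schatten norms gives
$$\|Q\|_F^2\le8r+\|\Pi SF_tS^*\Pi\|_F^2\le8r+\|F_t\|^2\sum_{c_j<\rho_t}c_j^2\le12\,\mathcal N(\rho_t).$$
Proposition 1 now gives the ratio $\max\{26^2,48\}=676$. ∎

### Proof of Theorem 3

**The Design.** Let $p=\lfloor d/(400\sqrt B)\rfloor$ and $u=\sqrt{p/m}\le1/20$. By (5), $p$ exceeds any prescribed multiple of $B$ and of $\log m$ once $c_0$ is large. Let $0<\nu\le10\sqrt B\lambda$, so that $p\nu\le1/40$.

We use the linear kernel on $\mathbb R^{p+1}$, whose first basis vector we call $e_0$. Draw $2m$ independent *prototypes* $\xi_i=(1,g_i)$ with $g_i\sim N(0,I_p)$. Set
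$$D=\operatorname{diag}(\tfrac14,\nu,\dots,\nu),\qquad\Sigma=\frac1{2m}\sum_{i=1}^{2m}\xi_i\xi_i^\top=I+\Delta .$$
The inputs are $\lfloor n/2m\rfloor$ copies of each $\omega D^{1/2}\xi_i$, padded with zeros, where $\omega^2=n/(2m\lfloor n/2m\rfloor)\le2$. Then $C=D^{1/2}\Sigma D^{1/2}$.

By Proposition 3, with probability at least $0.98$,
$$\|\Delta\|\le10u\le\tfrac12,\qquad\max_i\|g_i\|^2\le4p. \tag{9}$$
On this event $\|x_i\|^2\le2(\frac14+4p\nu)\le1$. Moreover, at every level, $\tilde d\le\max_ix_i^\top C^{-1}x_i\le4(1+4p)\le d$. So the design is admissible.

**Rewriting of the Risk.** Use the coordinates $\theta=D^{1/2}f$, and from now on write $W$ for $D^{1/2}WD^{1/2}$. The matrix $W\Sigma$ is self-adjoint for the inner product with $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. Let $z_1\ge\dots\ge z_{p+1}$ be its eigenvalues, and let $w_1\ge\dots\ge w_{p+1}$ be those of $W$. On (9), $w_j/2\le z_j\le3w_j/2$.

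If $W\ne0$, rescale it so that $z_1=1$. The step sizes then lie in $[0,1]$. With $\tau=\sum_{s\le t}\gamma_s\le T$ and $\pi(z)=\prod_{s\le t}(1-\gamma_sz)$,
$$\mathbb ER(f_t)=\|\pi(W\Sigma)\theta_*\|_\Sigma^2+\frac{\sigma^2}n\sum_j(1-\pi(z_j))^2,\qquad1-\tau z\le\pi(z)\le e^{-\tau z}\ \text{ on }[0,1]. \tag{10}$$
We bound the median speed $\zeta=z_h$, where $h=\lceil(p+1)/2\rceil$, from both sides. If $W=0$, all iterates vanish and $\zeta=0$.

**What the Rule Has Not Seen.** Call a prototype *seen* if one of its copies is a centre. At least $m$ prototypes are unseen. Split $\Sigma=\Sigma_{\rm seen}+\Sigma_{\rm un}$ accordingly.

Let $r=\lfloor p/100\rfloor$. Let $V_0$ be spanned by the first $r$ eigenvectors of $W$, and $U_0$ by those of index $r+1,\dots,h$. Let $U$ be the subspace of $U_0$ orthogonal to $e_0$, to $W^\dagger e_0$ and to $\Sigma_{\rm seen}V_0$. Then $\dim U\ge h-2r-2\ge p/4$.

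These subspaces are unchanged by rescaling $W$. They are therefore fixed once we condition on the indices of the centres, the seen prototypes and the randomness of the rule. Under this conditioning the unseen $g_i$ are still independent standard Gaussians.

Let the rows of $\Xi_U$ and $\Xi_V$ be the coordinates of the unseen $\xi_i$ in orthonormal bases of $U$ and $V_0$. Since $U$ is orthogonal to $e_0$ and to $V_0$, the matrix $\Xi_U$ is standard Gaussian and independent of $\Xi_V$. By the polar decomposition of $\Xi_V$,
$$\Xi_U^\top\Xi_V=\Gamma(\Xi_V^\top\Xi_V)^{1/2},$$
where $\Gamma$ is a standard Gaussian $\dim U\times r$ matrix.

By Proposition 3, with probability at least $0.98$, we have $s_{\min}(\Gamma)\ge\sqrt p/4$ and $\Xi_V^\top\Xi_V\succeq\frac m2I$. Writing $\Pi_U$ for the orthogonal projection onto $U$, we then have
$$\|\Pi_U\Sigma v_0\|=\|\Pi_U\Sigma_{\rm un}v_0\|\ge\frac u{12}\|v_0\|\qquad\text{for all }v_0\in V_0. \tag{11}$$

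The two claims below assume tracking with ratio $B$ in $T$ steps. Their probabilities include the draw of the design.

**Claim 1 (A Rough Target).** *If $\nu=10\sqrt B\lambda$ and the rule tracks KRLS at $\lambda$, then with probability at least $0.85$, (9) holds and $\zeta\ge1/(2T)$.*

Take $\sigma=0$ and $\theta_*=\Sigma^{-1/2}v$, where $v$ is uniform on the unit sphere and independent of everything else. On (9) we have $C\succeq\frac\nu2I$, so
$$B\,\mathbb ER(\bar f_\lambda)\le B(2\lambda/\nu)^2=1/25 .$$
The eigenvectors of $\Sigma^{1/2}W\Sigma^{1/2}$ of index at least $h$ span at least half of the dimensions. The squared projection of $v$ on their span has mean at least $\frac12$ and variance $O(1/p)$. It therefore exceeds $\frac14$ with probability at least $0.99$.

If also $\zeta<1/(2T)$, then $\pi(z_j)\ge\frac12$ for all $j\ge h$. The risk (10) is then at least $1/16$, for every choice of $t\le T$ and of the steps. So the claim can fail only if (9), the projection bound or tracking fails. This has probability at most $0.02+0.01+0.1$.

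**Claim 2 (A Smooth Target).** *There is a numerical constant $c_*\ge1$ with the following property. Suppose the rule tracks KRLS at $\lambda'=\kappa\nu$, where $0<\kappa\le\sqrt p$. Then with probability at least $0.85$, (9) holds and*

*(a) $\zeta\lesssim\sqrt B/\kappa$;*

*(b) $\zeta\lesssim\sqrt B\lambda'/u$, provided $\kappa\ge c_*\sqrt B$.*

Take $\theta_*=e_0$, that is $f_*=2e_0$, and $\sigma^2/n=\kappa^2\lambda'^2/p$. With probability at least $0.85$, (9), (11) and tracking all hold. We work on this event.

The squared bias of KRLS is at most $\lambda'^2f_*^\top C^{-1}f_*\le32\lambda'^2$. Since $c_j\le3\nu/2$ for $j\ge2$, its variance is at most $\frac{\sigma^2}n\big(1+\frac{9p}{4\kappa^2}\big)\le4\lambda'^2$. By (10), tracking gives a choice of steps for which
$$\|\pi(W\Sigma)e_0\|_\Sigma\le6\sqrt B\lambda'\le\tfrac14,\qquad\sum_j(1-e^{-\tau z_j})^2\le\frac{36Bp}{\kappa^2}. \tag{12}$$
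The bound $\frac14$ uses $\lambda'\le\sqrt p\,\nu\le1/(40\sqrt p)$ and $p\ge B$.

*Proof of (a).* Since $\|e_0\|_\Sigma=1$, the first inequality in (12) forces $W\neq 0$ and $\tau\ge\frac12$. Each of the first $h\ge p/2$ terms of the sum in (12) is then at least $(\zeta/4)^2$. This gives (a).

*Proof of (b).* We may assume $\zeta>0$. Since $r+1\ge p/100$, (12) gives $1-e^{-\tau z_{r+1}}\le60/c_*$. For $c_*$ large enough, it follows that
$$\tau w_{r+1}\le10^{-4}.$$

Let $V$ be the span of the eigenvectors of $W\Sigma$ with eigenvalue larger than $1/(2\tau)$. Write $e_0=\theta+e$, with $\theta\in V$ and $e$ $\Sigma$-orthogonal to $V$. On the remaining eigenvalues $\pi\ge\frac12$, so (12) gives $\|e\|_\Sigma\le12\sqrt B\lambda'\le\frac12$. Hence
$$\|e\|\le17\sqrt B\lambda',\qquad\|\theta\|_\Sigma\ge\tfrac12 .$$

We first show that $V$ is almost contained in $V_0$. Let $\Pi$ be the orthogonal projection onto $V_0^\perp$, and let $\beta=\max_{v\in V\setminus\{0\}}\|\Pi v\|/\|v\|$. Each $v\in V$ equals $W\Sigma v'$ for some $v'\in V$ with $\|v'\|_\Sigma\le2\tau\|v\|_\Sigma$, and hence with $\|v'\|\le4\tau\|v\|$. From $\Pi v=W\Pi(v'+\Delta v')$ we get
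$$\beta\le4\tau w_{r+1}(\beta+10u),\qquad\text{so}\qquad\beta\le u/200 .$$

Now let $v\in V$ solve $W\Sigma v=\theta$. Since $z_1=1$, we have $\|v\|_\Sigma\ge\|\theta\|_\Sigma$, so $\|v\|\ge\frac13$. Applying (11) to $v_0=v-\Pi v$ gives
$$\|\Pi_U\Sigma v\|\ge\Big(\frac u{12}(1-\beta)-\frac32\beta\Big)\|v\|\ge\frac u{100}.$$

On the other hand, $U_0$ is invariant under $W$, and $W\succeq\frac23\zeta$ there. The equation $W\Sigma v=e_0-e$ and the condition $U\perp W^\dagger e_0$ therefore give $\Pi_U\Sigma v=-\Pi_UW^\dagger\Pi_{U_0}e$. So
$$\|\Pi_U\Sigma v\|\le\frac{3\|e\|}{2\zeta}\le\frac{26\sqrt B\lambda'}\zeta .$$
Comparing the last two displays proves (b).

**Conclusion.** Take $\nu=10\sqrt B\lambda$. Two events of probability at least $0.85$ intersect, so Claim 1 can be combined with either part of Claim 2.

First use (b) with $\kappa=c_*\sqrt B$. For $c_0$ large, $\kappa\le\sqrt p$ and $\lambda'=10c_*B\lambda\in[\lambda,\Lambda]$. We obtain
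$$T\gtrsim\frac u{B^{3/2}\lambda}\gtrsim B^{-7/4}\,\frac1\lambda\sqrt{\frac dm}.$$
Then use (a) with $\kappa=\min\{\Lambda/\nu,\sqrt p\}$, for which again $\lambda'\in[\lambda,\Lambda]$. We obtain
$$T\gtrsim\kappa/\sqrt B\gtrsim B^{-1}\min\{\Lambda/\lambda,\sqrt d\}.$$
Adding the two bounds proves the theorem. ∎

### Proof of Theorem 4

By Proposition 2, (7) holds with probability at least $0.9$, with the $\varepsilon$ used in (6). Fix $\lambda'\in[\lambda,\Lambda]$ and let $r=\#\{j:\hat c_j\ge\lambda'\}$.

If $r=0$, then $\|L\|\le2\lambda'$ by (7), and $t=0$ has ratio at most $9$ by Proposition 1. So let $r\ge1$. By (7), $c_j\ge\lambda'/2$ for $j\le r$. Hence $r\le4\mathcal N(\lambda')$ and $r\le3d$. Choose
$$\tau=\max\{\rho/\lambda',r^a\},\qquad t=\lceil4\tau\ell\rceil\le5\tau\ell .$$
For both choices of $(a,\rho)$ we have $\tau\lesssim\ell^{1/2}T_*$, so $t$ is within the stated budget. Also $1+\log t\lesssim\ell$.

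**Rewriting of the Iteration.** On $\mathcal H_m$ put
$$X=W^{1/2}C_mW^{1/2},\qquad\hat X=W\hat C,\qquad J=(WA)^{1/2}.$$
The operators $W,\hat X,J$ commute. By (7),
$$X-\hat X=JEJ\ \text{ with }\|E\|\le\varepsilon,\qquad X\preceq\tfrac54J^2\preceq I,\qquad J^2\preceq\tfrac43(X+\lambda/\rho). \tag{13}$$
The nonzero eigenvalues $z_1\ge z_2\ge\dots$ of $X$ are those of $SWS^*$. Unit steps are thus allowed, and $Q=I-(I-SWS^*)^t$ satisfies $\|I-Q\|\le1$.

**Bound of the Bias.** On $\mathcal H_m$ we have $(I-Q)S=SW^{1/2}(I-X)^tW^{-1/2}$. With (8), this gives
$$\|(I-Q)L\|\lesssim\lambda+\|X^{1/2}(I-X)^tJW^{-1}\|.$$
Let $\Pi$ project onto the span of $\phi_1,\dots,\phi_r$. On its complement in $\mathcal H_m$, (13) gives
$$\|X^{1/2}(I-X)^tJW^{-1}(I-\Pi)\|\lesssim\|J^2W^{-1}(I-\Pi)\|=\|A(I-\Pi)\|\le2\lambda'.$$

For $j\le r$ we have $\lambda'\le\hat c_j\le1/j$. So on the range of $\Pi$,
$$W\succeq\tfrac14,\qquad\hat X\succeq\tfrac12J^2\succeq\tfrac1{4\tau}.$$
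It remains to bound $\|X^{1/2}(I-X)^tJ\Pi\|$. We use the identity
$$(I-X)^t=(I-\hat X)^t-\sum_{s=0}^{t-1}(I-X)^{t-1-s}JEJ(I-\hat X)^s .$$
The first term contributes at most $e^{-t/(4\tau)}\le\lambda$. For the sum, (13) and the inequality $z(1-z)^s\le1/(s+1)$ on $[0,1]$ give
$$\|X^{1/2}(I-X)^{t-1-s}J\|\le2\Big(\frac1{t-s}+\frac\lambda\rho\Big),\qquad\|J^2(I-\hat X)^s\Pi\|\le\frac2{s+1}.$$
The sum therefore contributes at most
$$4\varepsilon(1+\log t)\Big(\frac2t+\frac\lambda\rho\Big)\le12(1+\log t)\lambda',$$
because $\varepsilon\le\rho$ and $t\ge\rho/\lambda'$. Altogether, $\|(I-Q)L\|\lesssim\ell\lambda'$.

**Bound of the Variance.** We have $\|Q\|_F^2\le\sum_j\min\{1,tz_j\}^2$.

Suppose first that $\tau=\rho/\lambda'$, which is always the case when $a=0$. From $SWS^*\preceq L/(2\rho)$ we get $tz_j\le\frac52\ell c_j/\lambda'$. Hence $\|Q\|_F^2\lesssim\ell^2\mathcal N(\lambda')$.

Otherwise $a=\frac12$ and $\tau=\sqrt r$. The $j$-th eigenvalue of $J^2$ is at most $j^{-1/2}/2$, so $z_j\le j^{-1/2}$ by (13). Hence
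$$\|Q\|_F^2\le25\ell^2r(1+\log m)\lesssim\ell^3\mathcal N(\lambda').$$
Proposition 1 completes the proof. ∎

### Proof of Corollary 1

Consider the design in the proof of Theorem 3. On (9) we have $C\succeq\frac\nu2I$ and $\tilde d(\nu/2)\le d$. Proposition 2, applied at level $\nu/2$, gives $\frac35C\preceq\hat C\preceq\frac53C$ with conditional probability at least $0.9$.

In that case $P=I$, and $D^{1/2}W_\rho D^{1/2}$ lies between constant multiples of $D(D+\rho)^{-1}$. So $\zeta$ is within a constant factor of
$$\psi(\nu)=\frac{\nu(1+4\rho)}{\nu+\rho}.$$

Claim 1 with $\nu_1=10\sqrt B\lambda$ gives $\psi(\nu_1)\gtrsim1/T$. Claim 2(b) with $\kappa=c_*\sqrt B$ and $\nu_2=\lambda/\kappa$ has $\lambda'=\lambda$, and it gives $\psi(\nu_2)\lesssim\sqrt B\lambda/u$. Since $\psi(\nu)/\nu$ is decreasing,
$$\frac1T\lesssim\psi(\nu_1)\le\frac{\nu_1}{\nu_2}\psi(\nu_2)\lesssim\frac{B^{3/2}\lambda}u\lesssim B^2\lambda\sqrt{\frac md}.\qquad∎$$

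## B Some Useful Results

**Proposition 1.** *Let $f=FS^*\bar y$, with $F$ independent of the noise, and let $Q=SFS^*$. Then*
$$\mathbb ER(f)=\|(I-Q)\mu\|^2+\frac{\sigma^2}n\|Q\|_F^2 .$$
*If $\|I-Q\|\le1$, $\|(I-Q)L\|\le b\lambda'$ and $\|Q\|_F^2\le v\,\mathcal N(\lambda')$, then*
$$\mathbb ER(f)\le\max\{(1+b)^2,4v\}\;\mathbb ER(\bar f_{\lambda'}).$$

*Proof.* The identity is the usual bias–variance decomposition, together with $S^*\mathbb E\bar y=S^*\mu$. For KRLS, $Q=L(L+\lambda')^{-1}$. Its bias is $\|\lambda'(L+\lambda')^{-1}\mu\|$, and its variance is at least $\sigma^2\mathcal N(\lambda')/(4n)$. Finally,
$$\|(I-Q)\mu\|\le\|(I-Q)(L+\lambda')\|\,\|(L+\lambda')^{-1}\mu\|\le(1+b)\|\lambda'(L+\lambda')^{-1}\mu\|.\qquad∎$$

**Proposition 2.** *If $\tilde d(\lambda)\le d$ and $\varepsilon=3\sqrt{d\log(2n/\delta)/m}\le\frac14$, then (7) holds with probability at least $1-\delta$.*

*Proof.* The argument is standard (see Bach, 2013). The vectors $v_i=(C+\lambda)^{-1/2}k(x_i,\cdot)$ span at most $n$ dimensions and satisfy $\|v_i\|^2\le d$. The average of $v_i\otimes v_i$ is $C(C+\lambda)^{-1}\preceq I$. So the centred summands have norm at most $d$ and second moment at most $dI$.

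The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), which also holds without replacement (Gross and Nesme, 2010), gives
$$\mathbb P\Big(\|(C+\lambda)^{-1/2}(\hat C-C)(C+\lambda)^{-1/2}\|>\frac\varepsilon2\Big)\le2n\exp\Big(-\frac{m\varepsilon^2}{8d(1+\varepsilon/6)}\Big)\le\delta .$$
Outside this event, $C+\lambda\preceq2(\hat C+\lambda)$, and (7) follows. ∎

**Proposition 3.** *Each of the inequalities in (i) and (ii) fails with probability at most $e^{-s^2/2}$, for any $s>0$.*

*(i) For $g\sim N(0,I_p)$: $\|g\|\le\sqrt p+s$.*

*(ii) For a standard Gaussian $a\times b$ matrix $\Gamma$ with $a\ge b$: $s_{\min}(\Gamma)\ge\sqrt a-\sqrt b-s$ and $s_{\max}(\Gamma)\le\sqrt a+\sqrt b+s$.*

*Consequently, for $N\ge p$ independent vectors $\xi_i=(1,g_i)$ with $g_i\sim N(0,I_p)$, with probability at least $1-3e^{-p/2}$,*
$$\Big\|\frac1N\sum_i\xi_i\xi_i^\top-I\Big\|\le10\sqrt{p/N}.$$

*Proof.* Part (i) is Gaussian concentration, and part (ii) is Theorem II.13 of Davidson and Szarek (2001). For the consequence, take $s=\sqrt p$. The top left entry of the difference is zero. Its off-diagonal block $N^{-1}\sum_ig_i$ has norm at most $2\sqrt{p/N}$ by (i). Its lower block has norm at most $4\sqrt{p/N}+4p/N$ by (ii). ∎
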